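\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{Quantum Max-Flow Min-Cut theorems for multipartite entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu (arXiv:2110.00905) proved that in a network of bipartite maximally entangled states, quantum max-flow equals quantum min-cut for infinitely many $n$ once every edge receives a maximally entangled ancilla of dimension $n$. We study the same question when the nodes share an arbitrary multipartite pure state. For every connected ancilla graph and every $n$ above an explicit threshold, the max-flow is exactly $\rho n^k$, where $k$ is the size of a minimum cut of the graph and $\rho$ is the von Neumann rank of an explicit matrix. We then prove two max-flow min-cut theorems, each with a converse. First, for independent sources with ancillas between all nodes that share a source, the min-cut is attained for all large $n$ if the sources satisfy a dimension inequality. Stabilizer states and W states satisfy it, and every source that violates it gives a counterexample. Second, we allow superpositions of cuts. The max-flow equals the superposed min-cut for every state and all large $n$ if and only if the minimum cuts of the graph are nested. These flows use postselection. Whether the min-cut can be attained with certainty for some $n$ is undecidable, already for three nodes.
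\end{abstract}

\section{Introduction}

In a classical network, the largest flow between two terminals has the same value as the weakest cut between them \cite{FF}. An optimal flow and an optimal cut therefore certify each other, and many algorithms rest on this fact.

Calegari, Freedman and Walker asked for a counterpart in which the flow is the rank of a tensor network \cite{CFW}. Cui et al.\ found counterexamples \cite{Cui}. They asked whether the gap closes when every edge receives an additional maximally entangled state of large dimension $n$. The variant with identical tensors was studied in \cite{Has,GLW}, and the bridge graph was solved in \cite{GLS}. Yu proved that the gap closes for infinitely many $n$, and that the ratio of the two sides tends to $1$ \cite{Yu}. His proof turns a rational multiplicative flow into a teleportation protocol.

The entanglement in these networks is bipartite. For multipartite entanglement, min-cut formulas for many-copy rates are known in several settings \cite{HOW,VC}, but the exact flow of a single copy is harder. With one intermediate node it is the maximal rank in a space of matrices, and computing it amounts to polynomial identity testing \cite{CDS}. Ancillas replace this rank by the noncommutative rank, which has a min-max formula \cite{Cohn,FR} and was applied to entanglement transformations in \cite{LQWD}. With several intermediate nodes the flow is the rank of a matrix of multilinear forms. Moshkovitz and Zhu compared it with a partition rank up to a factor that depends on the number of nodes \cite{MZ}, and its regularization is studied in \cite{ALP}. Ancillas along parallel paths lead to the partially commutative rank, for which an algorithm is given in \cite{ACM}.

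This paper treats an arbitrary pure state with ancillas on an arbitrary connected graph. Let $k$ be the number of edges in a minimum cut of the graph. We show that the max-flow is exactly $\rho n^k$ for all $n$ above an explicit threshold, and we identify $\rho$ (Theorem \ref{value}). We then ask when this value is a min-cut. For independent sources, with ancillas between all nodes that share a source, the ordinary min-cut is attained for all large $n$ if the sources are \emph{balanced}, and every other source fails in some network (Theorem \ref{sources}). Balanced sources include all bipartite states, so Yu's equality of rank and min-cut is a special case. They also include stabilizer states, W states, and generic states with equal local dimensions. For unbalanced states one must allow different components of the state to be cut in different places. This \emph{superposed} min-cut equals the max-flow for all states and all large $n$ exactly when the minimum cuts of the graph are nested (Theorem \ref{nested}). Finally, the deterministic protocol of \cite{Yu} has no general analogue: with one tripartite source, it is undecidable whether some $n$ allows the min-cut to be attained with certainty (Theorem \ref{undecidable}).

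Several tools come from earlier work. Our divisibility lemma, and its use to change the ancilla dimension, extend the regularity method of Ivanyos, Qiao and Subrahmanyam \cite{IQS1,IQS2} and Derksen and Makam \cite{DM} from one node to a graph. Tensor products of division algebras were used in \cite{ACM}. The structure of minimum cuts is due to Picard and Queyranne \cite{PQ}. Balance is a semistability condition in the sense of King \cite{King}, and rational flows are taken from \cite{Yu}.

Section \ref{prelim} defines the flows and cuts. Section \ref{main} determines the max-flow and proves the two max-flow min-cut theorems. Section \ref{operational} discusses protocols and proves the undecidability result.

\section{Preliminaries and Notations}\label{prelim}

We first collect the classical facts that we need, and then define the quantum quantities.

\subsection{Classical flows and minimum cuts}

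Throughout, $G=(V,E)$ is a connected undirected graph with distinct terminals $s$ and $t$. Parallel edges are allowed and loops are not. The other nodes are \emph{helpers}. A \emph{cut} is a set $S\subseteq V$ with $s\in S$ and $t\notin S$. Let $k$ be the least number of edges leaving a cut. The cuts that attain $k$ are the \emph{minimum cuts} of $G$. By Menger's theorem there are $k$ edge-disjoint paths from $s$ to $t$.

\begin{thm}[\cite{FF,EK}]\label{classical}
In a directed network whose capacities are nonnegative elements of a totally ordered abelian group, some flow with values in that group has value equal to the least capacity of a cut.
\end{thm}

The usual proof by shortest augmenting paths gives this form, since it only adds, subtracts and compares, and the graph bounds its number of steps. We will use the multiplicative group $\mathbb{Q}_{>0}$.

Call an edge \emph{tight} if it leaves some minimum cut. The \emph{blocks} are the connected components that remain when the tight edges are deleted. Contracting each block to a node gives a graph $\bar G$.

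\begin{lem}[cf.\ \cite{PQ}]\label{blocks}
Every minimum cut is a union of blocks, and the edges of $\bar G$ are the tight edges. They have an acyclic orientation with the following properties.
\begin{itemize}
\item[(a)] No arc enters the block of $s$ or leaves the block of $t$. Every other block has equally many entering and leaving arcs, and at least one of each.
\item[(b)] A cut of $\bar G$ is minimum if and only if no arc enters it.
\end{itemize}
\end{lem}
\begin{proof}
All edges leaving a minimum cut are tight, which gives the first sentence. Fix $k$ edge-disjoint paths from $s$ to $t$. Each crosses a given minimum cut exactly once, and together they use all edges leaving it. Orient each tight edge along its path. Then every arc leaves some minimum cut and enters none. This excludes directed cycles, arcs into the block of $s$, and arcs out of the block of $t$. The paths and the connectivity of $G$ give the rest of (a). Every cut of $\bar G$ has $k$ more leaving arcs than entering arcs, which gives (b).
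\end{proof}

We fix a topological order $B_0,B_1,\dots,B_{m+1}$ of the blocks, with $s\in B_0$ and $t\in B_{m+1}$. The sets $S_j=B_0\cup\dots\cup B_j$, for $0\le j\le m$, are minimum cuts.

\subsection{Quantum maximum flow and minimum cuts}

All Hilbert spaces of the nodes are finite-dimensional, and a state is a nonzero vector, not necessarily normalized. We write $\rk_S\psi$ for the Schmidt rank of $\psi$ between $S$ and its complement, and $\Phi_n=\sum_{i=1}^n\ket{ii}$.

\begin{dfn}
A network $\N=(G,\psi,s,t)$ consists of a graph as above and a state $\psi\in\bigotimes_{v\in V}H_v$. The state $\Psi_n$ of $n\N$ is the tensor product of $\psi$ with one copy of $\Phi_n$ on each edge.
\begin{itemize}
\item The quantum max-flow $QMF(n\N)$ is the largest Schmidt rank between $s$ and $t$ that is obtained by applying a bra to $\Psi_n$ at each helper.
\item The quantum min-cut is $QMC(n\N)=\min_S\rk_S\Psi_n$.
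\item The superposed min-cut is
\[
SMC(n\N)=\min\Big\{\sum_S\rk_S\Psi^{(S)}\ :\ \Psi_n=\sum_S\Psi^{(S)}\Big\}.
\]
\end{itemize}
Here $S$ runs over all cuts, and summands may be zero.
\end{dfn}

If $\psi$ is a product of maximally entangled states on the edges, the bras are the tensors of a tensor network, and $QMF$ is the max-flow of \cite{Cui}, written $\widetilde{QMF}$ in \cite{Yu}. The quantity $SMC$ is a partition rank in which only partitions separating $s$ from $t$ are allowed.

Local linear maps do not increase any of the three quantities. Since rank is subadditive,
\begin{align}\label{weak}
QMF(n\N)\le SMC(n\N)\le QMC(n\N).
\end{align}
The second inequality can be strict for every $n$. Take the path $s,h,t$ and
\[
\psi=\sum_{i=1}^2\ket{i}_s\ket{i}_h\ket{0}_t+\sum_{i=1}^2\ket{0}_s\ket{i+2}_h\ket{i}_t .
\]
Both cuts have rank $3n$. Cutting the first sum after $h$ and the second before $h$ costs only $2n$.

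For a state $\chi$ on a set $W$ of nodes and $S\subseteq W$, let $K_S$ be the space of vectors obtained by applying a bra on $S$ to $\chi$. It is the support of the reduced state on $W\setminus S$, and has dimension $\rk_S\chi$. A bra at a node $v\notin S$ maps $K_S$ to $K_{S\cup\{v\}}$. For a subspace $U\subseteq K_S$, let $\partial_vU$ be the span of its images under all these bras.

\begin{dfn}
The state $\chi$ is balanced if, for all $S\subseteq W$, all $v\in W\setminus S$ and all subspaces $U\subseteq K_S$,
\begin{align}\label{balanced}
\frac{\dim\partial_vU}{\dim K_{S\cup\{v\}}}\ \ge\ \frac{\dim U}{\dim K_S}.
\end{align}
\end{dfn}

Invertible local maps preserve this property.

\begin{lem}
The following states are balanced: bipartite states; states whose reduced states are all multiples of projections, such as stabilizer states; W states; and generic states with equal local dimensions.
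\end{lem}
\begin{proof}
Put $p=\dim K_S$ and $p'=\dim K_{S\cup\{v\}}$. Inequality \eqref{balanced} is immediate if $p=1$, if $p'=1$, or if some bra gives an isomorphism. This covers bipartite states, and also W states, by using $\bra{0}$.

If the reduced states are multiples of projections, take the partial trace over $v$ in $\Pi_U/p\le\Pi_{K_S}/p$. The left side becomes an operator of trace $\dim U/p$ that is supported on $\partial_vU$ and bounded by $I/p'$. This gives \eqref{balanced}.

A generic state with equal local dimensions has maximal Schmidt ranks. If $2|S|+2\le|W|$, then $\partial_vU\cong U\otimes H_v^*$ and $p'=p\dim H_v$. If $2|S|\ge|W|$, then $U\subseteq H_v\otimes\partial_vU$ and $p=p'\dim H_v$. If $2|S|+1=|W|$, a fixed nonzero bra generically gives an isomorphism.
\end{proof}

Let $\bar\N$ be the network on $\bar G$ in which each block holds all of its parts of $\psi$. Write $K_j=K_{S_j}$ for the spaces of $\psi$, and let $\A_j$ be the linear space of maps $K_{j-1}\to K_j$ given by bras on $B_j$. Suppose that the ancillas entering and leaving $B_j$ have total dimensions $N_j$ and $N_j'$. A bra of $B_j$ then gives an arbitrary element $X_j\in\A_j\otimes M_{N_j'\times N_j}(\C)$. The resulting Schmidt rank between the terminals is
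\begin{align}\label{product}
\rk(X_m\cdots X_1),
\end{align}
where $X_j$ acts as the identity on the arcs that bypass $B_j$. For $m=0$ the product is the identity.

We will use the min-max formula for noncommutative rank in the following form.

\begin{thm}[\cite{Cohn,FR}, see \cite{IQS1}]\label{ncrank}
Let $\A$ be a linear space of maps $K\to K'$ between finite-dimensional complex spaces. For some $n\ge1$, the space $\A\otimes M_n(\C)$ contains a map of rank
\[
n\cdot\min_{U\subseteq K}\big(\codim U+\dim\A U\big),
\]
where $\A U$ is the span of the images of the subspace $U$.
\end{thm}

\section{Quantum maximum flow minimum cut theorems}\label{main}

\subsection{The exact value of the maximum flow}

We begin with a divisibility property, which will turn estimates into equalities.

\begin{lem}\label{divisible}
For every network and every $n$, the number $QMF(n\N)$ is divisible by $n^k$.
\end{lem}
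\begin{proof}
Choose $k$ edge-disjoint paths from $s$ to $t$ of least total length. Their union has no directed cycle, so we can order the helpers consistently with all of them. Let $I_v\subseteq\{1,\dots,k\}$ be the set of paths through $v$.

In the bra at $v$, fix the indices of $H_v$ and of the edges outside the paths. What remains is an arbitrary matrix on the factors $I_v$ of $(\C^n)^{\otimes k}$. The contracted network is thus a block matrix with blocks of size $n^k$. Each block is a fixed noncommutative polynomial in the matrices of the helpers. The maximal rank is determined by which minors vanish identically, so it is unchanged if we extend scalars to the rational function field $F=\C(a_1,b_1,\dots,a_k,b_k)$.

Let $\mathsf X_i$ and $\mathsf Z_i$ be the shift and clock matrices on the $i$th factor, and let $F_0=\C(a_1^n,b_1^n,\dots,a_k^n,b_k^n)$. The matrices
\begin{align}\label{monomials}
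\prod_{i=1}^k(a_i\mathsf X_i)^{\alpha_i}(b_i\mathsf Z_i)^{\beta_i},\qquad 0\le\alpha_i,\beta_i<n,
\end{align}
span an algebra $\Delta$ over $F_0$. After clearing denominators in $F_0$, an element of $\Delta$ is a polynomial in the $a_i,b_i$ whose nonzero coefficients are all invertible matrices. Comparing leading terms shows that $\Delta$ has no zero divisors. Being finite-dimensional over $F_0$, it is a division algebra.

The matrices \eqref{monomials} that involve only $i\in I_v$ form an $F$-basis of the matrices available to $v$. A nonzero minor of maximal size is a nonzero polynomial in the coordinates for these bases. Since $F_0$ is infinite, it is nonzero at a point with all coordinates in $F_0$. At this point every block lies in $\Delta$. Gaussian elimination over $\Delta$ gives a block diagonal matrix whose blocks are $0$ or $I$. Its rank over $F$ is a multiple of $n^k$.
\end{proof}

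Let $D\ge2$ be an integer that bounds all $\dim H_v$, and all $\rk_S\psi$ for minimum cuts $S$. Put
\[
q(n)=QMF(n\N)/n^k,\qquad \bar q(n)=QMF(n\bar\N)/n^k .
\]
These are integers by Lemma \ref{divisible}, and they are at most $D$.

\begin{lem}\label{stable}
For $n\ge kD$ we have $q(n+1)\ge q(n)$. The sequence $\bar q(n)$ has a constant value $\rho$ for $n\ge|E|D$, and $q(n)\le\bar q(n)\le\rho$ for all $n$.
\end{lem}
\begin{proof}
The max-flow is nondecreasing in $n$. So for $n\ge kD$,
\[
q(n+1)\ge q(n)\Big(1-\frac1{n+1}\Big)^k\ge q(n)-\frac{kD}{n+1}>q(n)-1.
\]
Integrality gives the first claim. The same argument applies to $\bar q$.

Now take optimal bras for $(n+1)\bar\N$, and replace $\Phi_{n+1}$ by $\Phi_n$ on one edge at a time. Each step subtracts a network with a product state on that edge. The edge is tight, so the subtracted matrix has rank at most $D(n+1)^{k-1}$. Hence
\[
\bar q(n)\ge\frac{QMF(n\bar\N)}{(n+1)^k}\ge\bar q(n+1)-\frac{|E|D}{n+1}.
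\]
By integrality, $\bar q$ is constant for $n\ge|E|D$.

Merging nodes cannot decrease the flow, so $q\le\bar q$. Finally, $\Phi_{nn'}=\Phi_n\otimes\Phi_{n'}$, and entanglement swapping along $k$ edge-disjoint paths gives $\bar q(nn')\ge\bar q(n)$. Taking $n'$ large gives $\bar q(n)\le\rho$.
\end{proof}

The next lemma shows that the nodes of a block can act as one node without losing any flow.

\begin{lem}\label{merge}
Let $n_0=(|E|D)^{(k+1)(|V|+|E|)}$. Then $q(n)=\rho$ for all $n\ge n_0$.
\end{lem}
\begin{proof}
Put $b=|E|D$, $c=|V|+|E|$ and $\ell=(k+1)c$, so that $n_0=b^\ell$. Regard each edge as $\ell$ parallel copies of $\Phi_b$. Choose a root in each block, with $s$ and $t$ as the roots of their blocks.

Teleport each $H_v$ to its root along a path inside the block. For each tight edge, extend one of its copies by entanglement swapping to a pair between the two roots. The roots now hold the state of $b\bar\N$. We have used one copy of each tight edge and at most $c$ copies of every other edge.

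Each minimum cut of $G$ retains $(\ell-1)k$ unused copies. Every other cut retains at least $(k+1)(\ell-c)=\ell k$. By Menger's theorem, the unused copies yield $(\ell-1)k$ further pairs $\Phi_b$ between $s$ and $t$. Thus $q(n_0)\ge\bar q(b)=\rho$, and Lemma \ref{stable} finishes the proof.
\end{proof}

It remains to identify $\rho$. Choose a basis $(A_{j,\alpha})_\alpha$ of each $\A_j$. Let $\Lambda$ be the group with generators $\gamma_{j,\alpha}$, subject only to the relations that $\gamma_{i,\alpha}$ and $\gamma_{j,\beta}$ commute when $i\ne j$ and no directed path joins $B_i$ and $B_j$. This is a right-angled Artin group. Define a matrix over $\C[\Lambda]$ by
\[
M_\N=\Big(\sum_\alpha A_{m,\alpha}\gamma_{m,\alpha}\Big)\cdots\Big(\sum_\alpha A_{1,\alpha}\gamma_{1,\alpha}\Big).
\]
The trace of a square matrix over $\C[\Lambda]$ is the sum of the coefficients of the identity on its diagonal. The \emph{von Neumann rank} $\rk_\Lambda M$ is the mass of $(0,\infty)$ in the spectral measure of $M^*M$ for this trace.

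We use two known facts about a finitely generated right-angled Artin group $\Lambda$. They are needed only for the identification of $\rho$.
\begin{itemize}
\item[(F1)] Assign to each generator a nonempty set of tensor factors of $(\C^b)^{\otimes r}$, so that two distinct generators commute exactly when their sets are disjoint. Send the generators to independent Haar unitaries on these factors. As $b\to\infty$, the expected normalized trace of each nonidentity element of $\Lambda$ tends to $0$ \cite{CC}.
\item[(F2)] For every matrix $M$ over $\C[\Lambda]$, replacing all group elements by $1$ gives a complex matrix of rank at most $\rk_\Lambda M$. Indeed, $\Lambda$ is residually torsion-free nilpotent \cite{DK}. For such groups $\rk_\Lambda$ is the rank over the Hughes-free division ring \cite{JL}, and this dominates the rank under every homomorphism to a division ring \cite{JZ}.
\end{itemize}

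\begin{thm}\label{value}
For every network $\N$, the integer $\rho$ equals $\rk_\Lambda M_\N$. We have $QMF(n\N)\le\rho n^k$ for all $n$, and
\[
QMF(n\N)=\rho\,n^k\qquad\text{for all }n\ge n_0=(|E|D)^{(k+1)(|V|+|E|)}.
\]
\end{thm}
\begin{proof}
By Lemmas \ref{stable} and \ref{merge}, only the first sentence needs a proof.

Walk through $\bar G$ from $B_0$, always choosing a leaving arc uniformly at random. By Lemma \ref{blocks}(a), each arc is used with probability $1/k$. Each directed path from $B_0$ to $B_{m+1}$ has a positive rational probability. Clearing denominators gives an integer $w$ and a list of $kw$ paths that contains every such path and uses each arc exactly $w$ times.

For $n=b^w$, assign a factor $\C^b$ to each path in the list. In \eqref{product} we then have $X_j=\sum_\alpha A_{j,\alpha}\otimes Y_{j,\alpha}$, where $Y_{j,\alpha}$ is an arbitrary matrix on the paths through $B_j$. Two distinct blocks share a factor exactly when a directed path joins them. Unitary choices of the $Y_{j,\alpha}$ therefore define a unitary representation $\sigma$ of $\Lambda$ of dimension $n^k$, and $X_m\cdots X_1=\sigma(M_\N)$.

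Choose these unitaries at random. By (F1), the expected spectral measure of $\sigma(M_\N)^*\sigma(M_\N)$, divided by $n^k$, converges in moments to that of $M_\N^*M_\N$. The supports are uniformly bounded, so the convergence is weak. Since $(0,\infty)$ is open, we get $\rho\ge\rk_\Lambda M_\N$.

Conversely, unitaries are Zariski dense among matrices. So for large $b$ some unitary choice gives $\rk\sigma(M_\N)=\rho n^k$. The map $\gamma\mapsto\sigma(\gamma)\gamma$ extends to a $*$-homomorphism from $\C[\Lambda]$ to $M_{n^k}(\C[\Lambda])$ that multiplies the trace by $n^k$. The image of $M_\N$ thus has von Neumann rank $n^k\rk_\Lambda M_\N$. Applying (F2) to this image gives $\rho\le\rk_\Lambda M_\N$.
\end{proof}

\subsection{Networks of independent sources}

\begin{dfn}
A network of sources is a network in which $\psi=\chi_1\otimes\dots\otimes\chi_r$, each source $\chi_i$ is shared by a set $W_i\subseteq V$, and any two nodes of $W_i$ are adjacent in $G$.
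\end{dfn}

The networks of \cite{Cui,Yu} are the case in which there is one maximally entangled source on each edge.

\begin{lem}\label{invertible}
If $\psi$ is a tensor product of balanced sources, then for each $1\le j\le m$ there are $N,N'\ge1$ such that $\A_j\otimes M_{N'\times N}(\C)$ contains an invertible map. The same then holds for $(uN,uN')$, for every integer $u\ge1$.
\end{lem}
\begin{proof}
The spaces $K_{j-1}$, $K_j$ and $\A_j$ are tensor products of the corresponding spaces of the sources. Tensor products and direct sums of invertible maps are invertible. It therefore suffices to prove the first claim for one source.

Put $p=\dim K_{j-1}$ and $p'=\dim K_j$. Applying \eqref{balanced} to the nodes of $B_j$ in turn gives $p\dim\A_jU\ge p'\dim U$ for every $U\subseteq K_{j-1}$. Consider the space of square matrices $\A=\A_j\otimes M_{p\times p'}(\C)$. Given a subspace $U'\subseteq K_{j-1}\otimes\C^{p'}$, let $U$ be the smallest subspace with $U'\subseteq U\otimes\C^{p'}$. Then $\A U'=\A_jU\otimes\C^p$, so $\dim\A U'\ge\dim U'$. By Theorem \ref{ncrank}, some $\A\otimes M_n(\C)$ contains an invertible map.
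\end{proof}

\begin{thm}\label{sources}
If $\N$ is a network of balanced sources, then for all $n\ge n_0$,
\[
QMF(n\N)=QMC(n\N).
\]
Conversely, let $\chi$ be a state that is not balanced. There are a network of sources $\N$, consisting of $\chi$ and two bipartite maximally entangled states, and a constant $\lambda<1$, such that $QMF(n\N)\le\lambda\,QMC(n\N)$ for all large $n$.
\end{thm}
\begin{proof}
Let $\mu$ be the least value of $\rk_S\psi$ over the minimum cuts of $G$. Since $QMC(n\N)\le\mu n^k$, the first claim follows from \eqref{weak} and Lemma \ref{merge} once we show $\rho\ge\mu$.

We first express the Schmidt ranks by weights on the arcs of $\bar G$. Start with all weights $c_e=1$. Suppose that a source meets the blocks $C_1,\dots,C_l$, listed in topological order. Any two of them are joined by an arc. By Lemma \ref{blocks}(b), a minimum cut contains an initial segment of this list. For each $i<l$, choose an arc from $C_i$ to $C_{i+1}$, and multiply its weight by the Schmidt rank of the source between $C_1\cup\dots\cup C_i$ and the rest. After doing this for every source,
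\[
\rk_S\psi=\prod_{e\text{ leaving }S}c_e\qquad\text{for every minimum cut }S.
\]

Give each arc $e$ the capacity $c_e$, and add a reverse arc of capacity $\mu$. The multiplicative capacity of a cut is at least $\mu$ if an original arc enters it. By Lemma \ref{blocks}(b), the least capacity of a cut is therefore $\mu$. Apply Theorem \ref{classical} in $\mathbb{Q}_{>0}$, and let $f_e$ be the flow on $e$ divided by the flow on its reverse. These rational numbers satisfy
\[
0<f_e\le c_e,\qquad\prod_{e\text{ leaving }S}f_e=\mu\quad\text{for every minimum cut }S.
\]

For sufficiently divisible $n$, the numbers $n_e=nf_e/c_e\le n$ are integers. Reduce the ancilla on each arc $e$ to dimension $n_e$. Every minimum cut now has Schmidt rank exactly $\mu n^k$. In the notation of \eqref{product}, this gives
\[
N_j\dim K_{j-1}=N_j'\dim K_j\qquad(1\le j\le m).
\]
Each $N_j$ is a fixed rational multiple of a positive power of $n$. So for sufficiently divisible $n$, the pair $(N_j,N_j')$ is a multiple of the pair in Lemma \ref{invertible}. We can then choose every $X_j$ invertible, and \eqref{product} equals $\mu n^k$. Lemma \ref{stable} gives $\rho\ge\bar q(n)\ge\mu$.

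For the converse, let $S,v,U$ violate \eqref{balanced} for the state $\chi$ on $W$. Put $p=\dim K_S$, $p'=\dim K_{S\cup\{v\}}$ and $T=W\setminus(S\cup\{v\})$. Then $p,p'>1$, so we can choose $s\in S$ and $t\in T$.

Start with the complete graph on $W$. Add edges $sv$ or $vt$ until $v$ has equally many edges to $S$ and to $T$. Then add so many edges inside $S$ and inside $T$ that the only minimum cuts are $S$ and $S\cup\{v\}$. As sources take $\chi$, a copy of $\Phi_{p'}$ between $s$ and $v$, and a copy of $\Phi_p$ between $v$ and $t$. For $n\ge pp'$ we have $QMC(n\N)=pp'n^k$.

Write $\chi=(I-\Pi_U)\chi+\Pi_U\chi$, where $\Pi_U$ acts on $W\setminus S$. Cut the first term at $S$ and the second at $S\cup\{v\}$. This gives
\[
QMF(n\N)\le\big(p'(p-\dim U)+p\dim\partial_vU\big)n^k\le(pp'-1)n^k.\qedhere
\]
\end{proof}

\subsection{Arbitrary states}

We now drop all assumptions on $\psi$. The minimum cuts of $G$ are \emph{nested} if they are totally ordered by inclusion. This holds for a path from $s$ to $t$, for a complete graph, and for a rectangular grid with $s$ joined to its left column and $t$ to its right column. Define
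\[
\kappa(\N)=\min\Big\{\sum_S\rk_S\psi^{(S)}\ :\ \psi=\sum_S\psi^{(S)}\Big\},
\]
where $S$ now runs only over the minimum cuts of $G$. Tensoring a decomposition with the ancillas gives $SMC(n\N)\le\kappa(\N)n^k$.

\begin{lem}\label{chain}
If the minimum cuts of $G$ are nested, then $\rho\ge\kappa(\N)$.
\end{lem}
\begin{proof}
If $m=0$, then $\rho=\rk_{S_0}\psi=\kappa(\N)$. So let $m\ge1$.

Consecutive blocks are joined by an arc. For the first and last pair this follows from Lemma \ref{blocks}(a). If another pair were not joined, exchanging its two blocks would give a second topological order, and hence two minimum cuts that are not nested. So $\bar G$ has a directed path through all blocks. The remaining arcs form $k-1$ paths, which we use for entanglement swapping. By \eqref{product} and Lemma \ref{stable},
\begin{align}\label{pathbound}
\rk(X_m\cdots X_1)\le\rho n\qquad\text{for all $n$ and all }X_j\in\A_j\otimes M_n(\C).
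\end{align}

We linearize this product in the standard way. Let $\mathcal L$ be the space of block maps
\[
K_0\oplus\dots\oplus K_{m-1}\longrightarrow K_1\oplus\dots\oplus K_m
\]
whose blocks $K_{j-1}\to K_j$ lie in $\A_j$, whose blocks $K_j\to K_j$ are arbitrary scalars, and whose other blocks vanish. Put $d=\sum_{j=1}^{m-1}\dim K_j$. An element of $\mathcal L\otimes M_n(\C)$ has blocks $X_j$ and $I\otimes Y_j$, and the maximal rank is attained with all $Y_j$ invertible. Eliminating these blocks gives the rank
\[
dn+\rk\big(X_m(I\otimes Y_{m-1}^{-1})X_{m-1}\cdots(I\otimes Y_1^{-1})X_1\big),
\]
which is at most $(d+\rho)n$ by \eqref{pathbound}. By Theorem \ref{ncrank}, some subspace $U$ satisfies $\codim U+\dim\mathcal LU\le d+\rho$.

Let $U_j$ be the projection of $U$ to $K_j$ for $j<m$, and put $U_m=0$. The blocks of $\mathcal L$ vary independently, so $\mathcal LU=\bigoplus_{j=1}^m(\A_jU_{j-1}+U_j)$. Since $U\subseteq\bigoplus_jU_j$, we obtain
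\begin{align}\label{cost}
\codim U_0+\sum_{j=1}^m\dim\frac{\A_jU_{j-1}+U_j}{U_j}\le\rho.
\end{align}

Let $\pi_j$ be a projection of $K_j$ onto $U_j$, so that $\pi_m=0$. For $A_j\in\A_j$, telescoping gives
\[
A_m\cdots A_1=A_m\cdots A_1(I-\pi_0)+\sum_{j=1}^mA_m\cdots A_{j+1}(I-\pi_j)A_j\pi_{j-1}\cdots A_1\pi_0 .
\]
Every term is multilinear in the bras of the blocks, so this is a decomposition of $\psi$. The first term has Schmidt rank at most $\codim U_0$ at $S_0$. The term with index $j$ factors at $S_j$ through the fixed space $(I-\pi_j)\A_jU_{j-1}$, whose dimension is the $j$th summand in \eqref{cost}. Hence $\kappa(\N)\le\rho$.
\end{proof}

When two minimum cuts cross, two helpers act on separate ancillas, so their matrices commute. This causes a loss that no superposition of cuts accounts for.

\begin{lem}\label{crossing}
If the minimum cuts of $G$ are not nested, there is a state $\psi$ such that for all $n$,
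\[
QMF(n\N)\le2n^k\qquad\text{and}\qquad SMC(n\N)\ge\frac{23}{11}\,n^k.
\]
\end{lem}
\begin{proof}
Choose minimum cuts $S,S'$ and helpers $u\in S\setminus S'$ and $v\in S'\setminus S$. Give $u$ and $v$ a qubit each, give $s$ and $t$ a qutrit each, and give the other nodes trivial systems. Define $\psi$ by requiring that bras $x$ at $u$ and $y$ at $v$ leave the matrix
\[
M(x,y)=\begin{pmatrix}0&-z_3&z_2\\ z_3&0&-z_1\\ -z_2&z_1&0\end{pmatrix},\qquad
z=(x_0y_0,\ x_1y_1,\ x_0y_1+x_1y_0).
\]
Over the field $\C(x,y)$ this matrix has rank $2$, and its image is the kernel of the row $z$.

We first bound the flow. By Lemma \ref{blocks}(b), $S\cap S'$ and $S\cup S'$ are minimum cuts, and no edge joins $S\setminus S'$ to $S'\setminus S$. Merge each of the four regions determined by $S$ and $S'$ into one node. Each of the two remaining helpers has equally many edges to $s$ and to $t$. Writing $M=\sum M_{ij}x_iy_j$, the contraction becomes
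\[
\sum_{i,j\in\{0,1\}}M_{ij}\otimes X_i\otimes Y_j\otimes I,
\]
where the last three factors are square and have total dimension $n^k$. Generically $X_0$ and $Y_0$ are invertible, and $X_0^{-1}X_1$ and $Y_0^{-1}Y_1$ are diagonalizable. The contraction is then equivalent to a direct sum of $n^k$ values of $M$. So its maximal rank is at most $2n^k$.

We now bound the cut. Put $N=n^k$. Entanglement swapping turns $\Psi_n$ into $\psi\otimes\Phi_N$, with $\Phi_N$ between the terminals. Apply these local maps to an optimal decomposition of $\Psi_n$. Group its terms according to whether their cut contains neither of $u,v$, only $u$, only $v$, or both. We obtain a factorization
\[
M\otimes I_N=PQ=P_0(x,y)Q_0+P_1(y)Q_1(x)+P_2(x)Q_2(y)+P_3Q_3(x,y).
\]
Each factor is linear in each argument shown, and the inner dimensions $c_0,c_1,c_2,c_3$ have sum $c\le SMC(n\N)$. Put $\delta=c-2N\ge0$.

Over $\C(x,y)$, the image of $P$ contains the kernel of $z\otimes I_N$, which has dimension $2N$. Hence both the kernel of $P$ and the image of $(z\otimes I_N)P$ have dimension at most $\delta$.

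We use the following observation. Suppose that a complex space of polynomial vectors spans a space of dimension at most $\delta$ over $\C(x,y)$, and that each coordinate ranges over a complex space of dimension at most $a$. Then it has complex dimension at most $a\delta$, because some set of at most $\delta$ coordinates determines the others.

Let $\Sigma$ be the space of polynomial vectors of length $c$ whose four blocks are homogeneous of bidegrees $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$. The matrix $P$ sends $\Sigma$ to vectors of bidegree $(1,1)$, and $z\otimes I_N$ sends these to vectors of bidegree $(2,2)$. By the observation, the first map has a kernel of dimension at most $4\delta$, and the composition has an image of dimension at most $9\delta$.

The second map has a kernel of dimension $12N-9N=3N$, because it is onto. To check this, set $x_0=y_0=1$ and write $x,y$ for $x_1,y_1$. The products of $1,\,xy,\,x+y$ with $1,\,x,\,y,\,xy$ span all nine monomials $x^iy^j$ with $i,j\le2$. Therefore
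\[
c_0+2c_1+2c_2+4c_3=\dim\Sigma\le3N+13\delta.
\]
Since $M^T=-M$, the transposed factorization gives $4c_0+2c_1+2c_2+c_3\le3N+13\delta$. Adding the two inequalities gives $8N+4\delta=4c\le6N+26\delta$. So $\delta\ge N/11$.
\end{proof}

Lemmas \ref{merge}, \ref{chain} and \ref{crossing}, together with \eqref{weak}, prove the following theorem.

\begin{thm}\label{nested}
If the minimum cuts of $G$ are nested, then for every state $\psi$ and all $n\ge n_0$,
\[
QMF(n\N)=SMC(n\N)=\kappa(\N)\,n^k.
\]
If they are not nested, there is a state $\psi$ with $QMF(n\N)\le\frac{22}{23}\,SMC(n\N)$ for every $n$.
\end{thm}

\section{Operational meaning of the theorems}\label{operational}

The number $QMF(n\N)$ is the largest rank of a maximally entangled state that $s$ and $t$ can obtain with positive probability by local operations and classical communication (LOCC). Theorems \ref{value}, \ref{sources} and \ref{nested} therefore give exact capacities for a single copy of $\psi$, with postselection.

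The teleportation protocol of \cite{Yu} succeeds with certainty. Say that $n\N$ \emph{attains its min-cut with certainty} if some LOCC protocol, with finitely many rounds and outcomes, always leaves $s$ and $t$ with a maximally entangled state of rank $QMC(n\N)$. We show that multipartite sources admit no effective criterion for this.

Let $\Gamma$ be the Gram matrix of unit vectors $\xi_1,\dots,\xi_d$. Let $\N_\Gamma$ be the triangle on $s,h,t$ with the single source
\[
\sum_{i=1}^d\ket{i}_s\ket{\xi_i}_h\ket{i}_t .
\]
Some bra is nonzero on all $\xi_i$, so $QMF(n\N_\Gamma)=QMC(n\N_\Gamma)=dn^2$ for every $n$. The next lemma is a network form of an observation of Haagerup and Musat on factorizable channels \cite{HM}.

\begin{lem}\label{gram}
The network $n\N_\Gamma$ attains its min-cut with certainty if and only if $\Gamma$ is a convex combination of matrices $\big(\tr(U_i^*U_j)/n\big)_{i,j}$, where $U_1,\dots,U_d$ are $n\times n$ unitaries.
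\end{lem}
\begin{proof}
Refine a successful protocol so that the state is pure at every stage. The entropy of $s$ is always at most $\log(dn^2)$, does not increase on average, and ends at this value on every branch. So it has this value throughout. Each Kraus operator of $s$ is thus a multiple of an isometry on the support of its reduced state, and the same holds for $t$. It follows that success is possible exactly when $h$ has a rank-one measurement all of whose outcomes leave $s$ and $t$ maximally entangled.

The ensembles that $h$ can prepare by such measurements are exactly the pure-state decompositions of the reduced state of $s$ and $t$. Leave out the ancilla on the edge $st$. Identify a vector in $\mathrm{span}\{\ket{ii}\}\otimes\C^n\otimes\C^n$ with a tuple of $d$ matrices of size $n$. The reduced state is then proportional to $\Gamma^T\otimes I_{n^2}$, and a tuple is maximally entangled exactly when it is a multiple of a tuple of unitaries.

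Given a decomposition into such tuples, the partial trace over $\C^n\otimes\C^n$ gives the required convex combination. Conversely, given the convex combination, replace each tuple $(U_i)$ by $(RU_iR')$, where $R$ and $R'$ are independent and uniform among the $n^2$ matrices $\mathsf X^a\mathsf Z^b$. This ensemble averages to a multiple of $\Gamma^T\otimes I_{n^2}$.
\end{proof}

Consider a finite system of equations $\prod_{j\in I_r}x_j=\epsilon_r$, with nonempty sets $I_r$ and signs $\epsilon_r$. A \emph{matrix solution} consists of self-adjoint unitary matrices $x_j$ of a common finite size that commute within each equation and satisfy it. Slofstra proved that the existence of a matrix solution is undecidable \cite{Slo}. He states this for perfect finite-dimensional strategies of linear system games, which is equivalent by \cite{CM}. The passage to finitely many candidate correlations below follows an idea of \cite{FMS}.

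\begin{thm}\label{undecidable}
No algorithm decides, given a Gram matrix $\Gamma$ with entries in $\mathbb{Q}(\mathrm i)$, whether $n\N_\Gamma$ attains its min-cut with certainty for some $n$.
\end{thm}
\begin{proof}
Fix a system, and let $w=\max_r|I_r|$. Index the satisfying sign assignments of equation $r$ by $\alpha\in\{\pm1\}^{I_r}$. By joint diagonalization within each equation, a matrix solution exists exactly when there are orthogonal projections $P_{r,\alpha}$ with
\begin{align}\label{relations}
\sum_\alpha P_{r,\alpha}=I,\qquad\sum_\alpha\alpha_jP_{r,\alpha}=\sum_\alpha\alpha_jP_{r',\alpha}\quad(j\in I_r\cap I_{r'}).
\end{align}
Such projections give the list of unitaries
\begin{align}\label{list}
U_0=I,\qquad U_{r,\alpha}=I-2P_{r,\alpha},\qquad U'_{r,\alpha}=I+(\mathrm i-1)P_{r,\alpha}.
\end{align}
Substituting $U_0$ for $I$ and $(U_0-U_{r,\alpha})/2$ for $P_{r,\alpha}$ turns \eqref{relations} and \eqref{list} into homogeneous linear relations among the members of the list.

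Call a matrix indexed by this list a \emph{candidate} if it is positive semidefinite, has unit diagonal, has entries in $4^{-w}\mathbb{Z}[\mathrm i]$, and has the coefficient vectors of these relations in its kernel. There are finitely many candidates, and they can be computed. We claim that a matrix solution exists if and only if some candidate satisfies the condition of Lemma \ref{gram} for some $n$. The theorem follows from this claim.

Suppose that a candidate satisfies the condition. Every tuple of unitaries with positive weight then satisfies the linear relations. Multiplying it by $U_0^*$, we may assume that $U_0=I$. The matrix $P_{r,\alpha}=(I-U_{r,\alpha})/2$ is normal. Its eigenvalues lie on the two circles $|1-2\lambda|=1$ and $|1+(\mathrm i-1)\lambda|=1$, which meet only at $0$ and $1$. So the $P_{r,\alpha}$ are projections satisfying \eqref{relations}.

Conversely, take a matrix solution. The group generated by the $x_j$ and $J=-I$ is a finitely generated linear group, so it is residually finite by Mal'cev's theorem. Choose a finite quotient in which $J\ne1$, and restrict its regular representation to the eigenspace $J=-1$. This is again a matrix solution, and every word in it has normalized trace $0$, $1$ or $-1$. With $P_{r,\alpha}=\prod_{j\in I_r}\frac12(I+\alpha_jx_j)$, the normalized Gram matrix of \eqref{list} is a candidate and satisfies the condition.
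\end{proof}

\section{Conclusion}

With large ancillas, the quantum max-flow of any multipartite pure state is an integer multiple of the flow of the ancillas alone, and this integer is a von Neumann rank. The flow equals the ordinary min-cut for networks of balanced sources. It equals the superposed min-cut for all states when the minimum cuts of the graph are nested. Neither hypothesis can be dropped. For general states on graphs with crossing minimum cuts, Theorem \ref{value} gives the exact flow, but we have no min-max formula for it.

\begin{thebibliography}{99}
\small
\bibitem{ALP} J. Alman, B. Li and K. Pratt. The edge of the asymptotic spectrum of tensors. arXiv:2604.01386.
\bibitem{ACM} V. Arvind, A. Chatterjee and P. Mukhopadhyay. Trading determinism for noncommutativity in Edmonds' problem. FOCS 2024.
\bibitem{CFW} D. Calegari, M. Freedman and K. Walker. Positivity of the universal pairing in 3 dimensions. \emph{J. Amer. Math. Soc.} 23, 2010.
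\bibitem{CC} I. Charlesworth and B. Collins. Matrix models for $\varepsilon$-free independence. \emph{Arch. Math.} 116, 2021.
\bibitem{CDS} E. Chitambar, R. Duan and Y. Shi. Tripartite to bipartite entanglement transformations and polynomial identity testing. arXiv:0908.0440.
\bibitem{CM} R. Cleve and R. Mittal. Characterization of binary constraint system games. ICALP 2014.
\bibitem{Cohn} P. M. Cohn. \emph{Free Ideal Rings and Localization in General Rings}. Cambridge University Press, 2006.
\bibitem{Cui} S. X. Cui, M. H. Freedman, O. Sattath, R. Stong and G. Minton. Quantum max-flow/min-cut. \emph{J. Math. Phys.} 57:062206, 2016.
\bibitem{DM} H. Derksen and V. Makam. Polynomial degree bounds for matrix semi-invariants. \emph{Adv. Math.} 310, 2017.
\bibitem{DK} G. Duchamp and D. Krob. The lower central series of the free partially commutative group. \emph{Semigroup Forum} 45, 1992.
\bibitem{EK} J. Edmonds and R. M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. \emph{J. ACM} 19, 1972.
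\bibitem{FF} L. R. Ford and D. R. Fulkerson. Maximal flow through a network. \emph{Canad. J. Math.} 8, 1956.
\bibitem{FR} M. Fortin and C. Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. \emph{S\'em. Lothar. Combin.} 52, 2004.
\bibitem{FMS} H. Fu, C. A. Miller and W. Slofstra. The membership problem for constant-sized quantum correlations is undecidable. arXiv:2101.11087.
\bibitem{GLW} F. Gesmundo, J. M. Landsberg and M. Walter. Matrix product states and the quantum max-flow/min-cut conjectures. arXiv:1801.09106.
\bibitem{GLS} F. Gesmundo, V. Lysikov and V. Steffan. Quantum max-flow in the bridge graph. arXiv:2212.09794.
\bibitem{HM} U. Haagerup and M. Musat. An asymptotic property of factorizable completely positive maps and the Connes embedding problem. \emph{Comm. Math. Phys.} 338, 2015.
\bibitem{Has} M. B. Hastings. The asymptotics of quantum max-flow min-cut. arXiv:1603.03717.
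\bibitem{HOW} M. Horodecki, J. Oppenheim and A. Winter. Quantum state merging and negative information. \emph{Comm. Math. Phys.} 269, 2007.
\bibitem{IQS1} G. Ivanyos, Y. Qiao and K. V. Subrahmanyam. Non-commutative Edmonds' problem and matrix semi-invariants. \emph{Comput. Complexity} 26, 2017.
\bibitem{IQS2} G. Ivanyos, Y. Qiao and K. V. Subrahmanyam. Constructive non-commutative rank computation is in deterministic polynomial time. \emph{Comput. Complexity} 27, 2018.
\bibitem{JZ} A. Jaikin-Zapirain. The universality of Hughes-free division rings. \emph{Selecta Math.} 27, 2021.
\bibitem{JL} A. Jaikin-Zapirain and D. L\'opez-\'Alvarez. The strong Atiyah and L\"uck approximation conjectures for one-relator groups. \emph{Math. Ann.} 376, 2020.
\bibitem{King} A. D. King. Moduli of representations of finite dimensional algebras. \emph{Quart. J. Math.} 45, 1994.
\bibitem{LQWD} Y. Li, Y. Qiao, X. Wang and R. Duan. Tripartite-to-bipartite entanglement transformation by stochastic local operations and classical communication and the structure of matrix spaces. arXiv:1612.06491.
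\bibitem{MZ} G. Moshkovitz and D. G. Zhu. Schur complements for tensors and multilinear commutative rank. Preprint, 2026.
\bibitem{PQ} J.-C. Picard and M. Queyranne. On the structure of all minimum cuts in a network and applications. \emph{Math. Programming Stud.} 13, 1980.
\bibitem{Slo} W. Slofstra. The set of quantum correlations is not closed. \emph{Forum Math. Pi} 7, 2019.
\bibitem{VC} P. Vrana and M. Christandl. Entanglement distillation from Greenberger--Horne--Zeilinger shares. arXiv:1603.03964.
\bibitem{Yu} N. Yu. Quantum max-flow min-cut theorem. arXiv:2110.00905.
\end{thebibliography}

\end{document}
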